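# Approximate Maximum Rank Aggregation under the Mallows Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In *maximum rank aggregation*, we are given several rankings of $n$ candidates and seek a ranking whose largest Kendall-tau distance to them is as small as possible. Alvin and Chakraborty (FSTTCS 2023) gave a polynomial-time $(1+\varepsilon)$-approximation algorithm for inputs consisting of sufficiently many samples from a Mallows model, where $\varepsilon$ and the dispersion $\phi$ are fixed.

We give a short, self-contained proof of their theorem. For large $n$, the algorithm just sorts the candidates by their number of pairwise majority defeats, and the analysis uses elementary counting together with the inequalities of Markov and Chebyshev. For fixed $\phi,\varepsilon\in(0,1)$, it succeeds with probability at least $2/3$ on any number $s\ge 8(1-\phi)^{-2}\log(200/\varepsilon)$ of independent samples. This lowers the original sample requirement, and $s$ may be arbitrarily large in terms of $n$.

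**Keywords and phrases** Rank Aggregation, Center Problem, Mallows Model, Copeland's Rule

## 1 Introduction

Rank aggregation asks for one ranking that summarizes many. If no input ranking should be far from the summary, the natural objective is the maximum distance to the inputs, and a minimizer is called a *center*. Under the Kendall-tau distance, computing a center is NP-hard for four rankings [3, 10], and even for three [15]. Any input ranking is a 2-approximation by the triangle inequality, and we know of no better constant for worst-case inputs.

More is possible when the inputs are noisy copies of a hidden ranking. The standard model for this is due to Mallows [16]. Alvin and Chakraborty [1] showed that under this model the factor 2 can be replaced by $1+\varepsilon$. The purpose of this paper is to give a simpler proof of their result.

### 1.1 Our Contribution

The first assertion below is Theorem 1 of [1]. The second is a slight strengthening.

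▶ **Theorem 1.** *Fix $\phi\in(0,1)$ and $\varepsilon>0$. There is a polynomial-time algorithm with the following guarantee, for every $n$ and every ranking $\pi$ of $n$ candidates. If its input consists of $s\geq 1$ independent samples from the Mallows model $M(\pi,\phi)$, where*
$$s\ \ge\ \frac{50}{(1-\phi)^2}\left(\log\frac{9}{\varepsilon\phi}+\log\frac1{1-\phi}\right),$$
*then it returns a $(1+\varepsilon)$-approximate center with probability at least $2/3$. For $\varepsilon<1$, the weaker condition $s\ge \frac{8}{(1-\phi)^2}\log\frac{200}{\varepsilon}$ suffices.*

We deduce this from a statement about a classical voting rule. The *Copeland ranking* of a list of rankings sorts the candidates by how many opponents beat them in a pairwise majority vote.

▶ **Theorem 2.** *Fix $\phi,\varepsilon\in(0,1)$, and let $2\le k\le s$. Given $s$ independent samples from $M(\pi,\phi)$, the Copeland ranking of the first $k$ is a $(1+\varepsilon)$-approximate center of all $s$, with probability at least*
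$$1-\frac{60}{\varepsilon}\,e^{-(1-\phi)^2k/8}-o(1).$$
*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$, $s$ and $\pi$.*

We keep the plan of [1]: show that $\pi$ is nearly a center, recover $\pi$ approximately from the majority votes, and apply the triangle inequality. We also keep their averaging argument, which bounds the optimum from below in terms of the number of pairs that the majority gets wrong. The proof becomes shorter in two ways.

First, we compare the number of wrong pairs directly with the expected distance of a sample from $\pi$. If one sample inverts a pair with probability $p$, then a majority of $k$ samples inverts it with probability at most $p\cdot 6e^{-(1-\phi)^2k/8}$. Summed over all pairs, the factors $p$ give exactly that expected distance. The proof in [1] instead starts from an exact formula for $p$ [6] and estimates a series of Chernoff bounds. Our error is relative from the outset, so the separate lower bound on the optimum in [1, Lemma 12] is also unnecessary.

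Second, sorting by Copeland scores replaces the approximation scheme for feedback arc set in tournaments [13].

One further step handles large inputs. The failure probability in [1] contains a term $2s/n$, and the proof there concludes by taking $s$ equal to the threshold. Additional samples can change both the objective value and the optimum, so they need an argument. We cover every $s$ by using the fact that, among balls of a given radius, the one around $\pi$ is the most likely.

### 1.2 Related Works

The closest work is [1], and we know of no other proof of its main theorem. That paper also has an extension to inputs with outliers, which we do not treat.

Majority votes have often been used to estimate the hidden ranking. They recover it exactly from $O(\log n)$ samples when $\phi$ is fixed [5, 6]. Fotakis, Kalavasis and Stavropoulos [12] analyze essentially our algorithm, under the name *positional estimator*, and bound the largest displacement of a candidate. Braverman and Mossel [4] compute the maximum likelihood ranking. Korba, Clémençon and Sibony [14] obtain exponential rates for the median objective under a low-noise condition. These works do not address the center objective.

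Several of our ingredients are known, and we prove them for completeness. The product structure in Lemma 3 is classical [9, 11]. The deterministic bound in Theorem 6(a) is essentially the core of the analysis by Coppersmith, Fleischer and Rudra [7] of sorting by wins, which uses the Diaconis–Graham inequality [8]. The swap argument and the binomial estimate in Theorem 6(b) are standard. The comparison of balls is an elementary analogue of Anderson's inequality [2].

## 2 Preliminaries

A ranking is a linear order on $[n]=\{1,\dots,n\}$. The *Kendall-tau distance* $d(\sigma,\tau)$ is the number of unordered pairs of candidates that $\sigma$ and $\tau$ order differently. It is a metric, and relabeling the candidates preserves it. Logarithms are natural.

### Center and approximate center

For a list $S=(\pi_1,\dots,\pi_s)$ of rankings, let
$$\mathtt{Obj}(S,\sigma)=\max_{r\le s}d(\sigma,\pi_r),\qquad \mathsf{OPT}=\min_\sigma \mathtt{Obj}(S,\sigma).$$
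A ranking $\sigma$ is a *$c$-approximate center* if $\mathtt{Obj}(S,\sigma)\le c\cdot\mathsf{OPT}$.

### Mallows model

The distribution $M(\pi,\phi)$ gives each ranking $\sigma$ probability proportional to $\phi^{d(\pi,\sigma)}$. From now on, $S$ consists of $s$ independent samples from it.

For the analysis, we relabel the candidates so that $\pi$ is the order $1,2,\dots,n$. A ranking *inverts* a pair $a<b$ if it places $b$ before $a$. Write
$$D=d(\pi,\pi_1),\qquad m=\frac{\phi n}{1-\phi}.$$
Given $k\le s$, let $B$ be the set of pairs inverted by at least $k/2$ of the rankings $\pi_1,\dots,\pi_k$. Asymptotic notation refers to $n\to\infty$. It may depend on $\phi$ and on the accuracy parameter ($\varepsilon$ or $\delta$), but never on $k$, $s$ or $\pi$.

The *code* of a ranking $\sigma$ is the vector $(c_1,\dots,c_n)$, where $c_j$ counts the candidates $a<j$ that $\sigma$ places after $j$. Inserting $1,2,\dots,n$ one at a time shows that this is a bijection from rankings to $\prod_{j=1}^n\{0,\dots,j-1\}$. Moreover, $\sum_jc_j=d(\pi,\sigma)$.

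▶ **Lemma 3.** *We have $m-o(n)\le \mathbb E[D]\le m$ and $\operatorname{Var}[D]=O(n)$.*

**Proof.** The weight of a ranking factors as $\prod_j\phi^{c_j}$, so the coordinates of the code of $\pi_1$ are independent. Let $G$ be geometric, with $\Pr[G=i]=(1-\phi)\phi^i$ for $i\ge0$. Then $c_j$ is distributed as $G$ conditioned on $G<j$. Hence $\mathbb E[c_j]$ increases to $\mathbb E[G]=\phi/(1-\phi)$ as $j\to\infty$, and $\operatorname{Var}[c_j]\le \mathbb E[c_j^2]\le\mathbb E[G^2]<\infty$. Sum over $j\le n$. ◀

## 3 Approximating a Center

We first compare the objective value of the hidden ranking with the optimum.

▶ **Theorem 4.** *Fix $\phi,\delta\in(0,1)$, and let $1\le k\le s$. With probability $1-o(1)$, both of the following hold:*

*(a) $\mathsf{OPT}\ge(1-\delta)m-|B|$;*

*(b) $\mathtt{Obj}(S,\pi)\le\max\{(1+\delta)m,\ \mathsf{OPT}\}+\delta m$.*

If $s=o(n)$, part (b) follows at once from Lemma 3, Chebyshev's inequality and a union bound. For larger $s$, some samples may lie far from $\pi$, and we show that every other ranking is then about as far from some sample. This is the only place where the next lemma is needed. Let $q(t)=\Pr[D>t]$ and $\gamma=\phi+\frac{1-\phi}{1+\delta}<1$.

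▶ **Lemma 5.** *For every integer $t\ge(1+\delta)m$, we have $q(t+1)\le\gamma\, q(t)$.*

**Proof.** Let $N_u$ be the number of codes with sum $u$. Decreasing a positive coordinate of a code by one gives another code. So $(c,j)\mapsto(c-e_j,j)$, where $e_j$ is the $j$-th unit vector, is an injection defined on the pairs with $c_j\geq1$. It yields
$$(u+1)N_{u+1}=\sum_{c\text{ of sum }u+1}\ \sum_j c_j\ \le\sum_{c'\text{ of sum }u}\ \sum_j(c'_j+1)=(u+n)N_u .$$
For $u\ge(1+\delta)m$ we have $\phi\,\frac{u+n}{u+1}\le\phi+\frac{(1-\phi)m}{u}\le\gamma$. Since $\Pr[D=u]$ is proportional to $N_u\phi^u$, it follows that $\Pr[D=u+1]\le\gamma\Pr[D=u]$. Sum over $u>t$. ◀

**Proof of Theorem 4.** (a) Let $\sigma$ be a center, and count disagreements with $\pi_1,\dots,\pi_k$ pair by pair. On a pair outside $B$, the ranking $\pi$ sides with the majority, so it has no more disagreements than $\sigma$. On a pair in $B$, it has at most $k$. Therefore
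$$\mathsf{OPT}\ \ge\ \frac1k\sum_{r\le k}d(\sigma,\pi_r)\ \ge\ \frac1k\sum_{r\le k}d(\pi,\pi_r)-|B|.$$
By Lemma 3, the last average has mean $m-o(n)$ and variance $O(n)$. By Chebyshev's inequality, it is at least $(1-\delta)m$ with probability $1-o(1)$.

(b) Let $T$ be the least integer such that $T\ge(1+\delta)m$ and $s\,q(T)\le n^2$. It exists because $q$ is eventually zero. Let $h=\lfloor\delta m\rfloor-1$, which grows linearly in $n$. By a union bound and Lemma 5,
$$\Pr[\mathtt{Obj}(S,\pi)>T+h]\le s\,q(T+h)\le n^2\gamma^h=o(1).$$
If $T<(1+\delta)m+1$, this proves (b). Otherwise, the minimality of $T$ gives $s\,q(T-1)>n^2$, and it suffices to show that $\mathsf{OPT}\ge T$ with probability $1-o(1)$.

By relabeling, all balls of radius $T-1$ contain the same number of rankings. The ball around $\pi$ consists of the most likely rankings, so none of these balls has larger probability. Thus, for every fixed $\sigma$,
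$$\Pr[\mathtt{Obj}(S,\sigma)\le T-1]\le\bigl(1-q(T-1)\bigr)^s\le e^{-n^2}.$$
A union bound over $\sigma$ gives $\Pr[\mathsf{OPT}<T]\le n!\,e^{-n^2}=o(1)$. ◀

## 4 Reconstructing the Hidden Ranking

We now show that the Copeland ranking $\pi_c$ of the first $k$ samples is close to $\pi$.

▶ **Theorem 6.** *Let $\phi\in(0,1)$ and $2\le k\le s$. Then*

*(a) $d(\pi_c,\pi)\le4|B|$ for every outcome of the samples;*

*(b) $\mathbb E|B|\le 6m\,e^{-(1-\phi)^2k/8}$.*

### Description of the algorithm

> **Algorithm 1** Copeland ranking of $\pi_1,\dots,\pi_k$.
>
> 1. For each candidate $a$, let $\ell(a)$ be one plus the number of candidates that precede $a$ in more than $k/2$ of these rankings.
> 2. Return the ranking $\pi_c$ that lists the candidates by nondecreasing $\ell$, breaking ties arbitrarily.

This takes $O(kn^2)$ time.

### Approximation guarantee on the reconstructed ranking

**Proof of Theorem 6.** (a) Let $\Delta_a=\ell(a)-a$. If every vote agreed with $\pi$, all the $\Delta_a$ would be zero. Only votes on pairs in $B$ can fail to agree, and each changes at most two scores, by one each. Hence $\sum_a|\Delta_a|\le2|B|$.

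Suppose that $\pi_c$ inverts $a<b$. Then $\ell(b)\le\ell(a)$, that is, $b-a\le\Delta_a-\Delta_b$. So $b-a\le2\Delta_a$ or $b-a\le-2\Delta_b$. Charge the pair to $a$ in the first case, and to $b$ otherwise. A candidate $x$ is charged only for partners within $2|\Delta_x|$ of $x$, on the side given by the sign of $\Delta_x$. Therefore
$$d(\pi_c,\pi)\le2\sum_x|\Delta_x|\le4|B|.$$

(b) Let $p=p_{ab}$ be the probability that one sample inverts $a<b$. Take a ranking that inverts this pair, and exchange the positions of $a$ and $b$. This removes their inversion. The only other pairs affected are $\{a,x\}$ and $\{b,x\}$, with $x$ positioned between them. For each such $x$, the number of inversions among these two pairs changes from $\mathbf 1[x<b]+\mathbf 1[x>a]$ to $\mathbf 1[x<a]+\mathbf 1[x>b]$, which is no larger.

The exchange is thus a bijection from the rankings that invert the pair to those that do not, and it multiplies probabilities by at least $1/\phi$. Hence $p\le\phi(1-p)$, that is, $p\le\frac\phi{1+\phi}<\frac12$. Consequently,
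$$4p(1-p)\le1-\Bigl(\frac{1-\phi}{1+\phi}\Bigr)^2\le e^{-(1-\phi)^2/4}.$$
Since $p<1-p$, the probability that the pair belongs to $B$ is
$$\sum_{i\ge k/2}\binom ki p^i(1-p)^{k-i}\le\bigl(4p(1-p)\bigr)^{k/2}\le4p\,\bigl(4p(1-p)\bigr)^{k/2-1}\le6p\,e^{-(1-\phi)^2k/8}.$$
The last step uses $k\ge2$ and $4e^{1/4}<6$. Finally, $\sum_{a<b}p_{ab}=\mathbb E[D]\le m$ by Lemma 3. ◀

## 5 Completing the proof of Theorem 1

**Proof of Theorem 2.** Let $\delta=\varepsilon/10$. By Theorem 6(b) and Markov's inequality, $|B|\le\delta m$ except with probability at most $\frac{60}\varepsilon e^{-(1-\phi)^2k/8}$. Suppose that this bound and both conclusions of Theorem 4 hold.

Theorem 4(a) gives $\mathsf{OPT}\ge(1-2\delta)m\ge0.8m$. In particular, $(1+\delta)m\le\mathsf{OPT}+3\delta m$, so Theorem 4(b) gives $\mathtt{Obj}(S,\pi)\le\mathsf{OPT}+4\delta m$. By the triangle inequality and Theorem 6(a),
$$\mathtt{Obj}(S,\pi_c)\le\mathtt{Obj}(S,\pi)+4|B|\le\mathsf{OPT}+8\delta m=\mathsf{OPT}+0.8\,\varepsilon m\le(1+\varepsilon)\mathsf{OPT}.\qquad ◀$$

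**Proof of Theorem 1.** If $\varepsilon\ge1$, return $\pi_1$, which is a 2-approximate center. Otherwise, let
$$k=\left\lceil\frac8{(1-\phi)^2}\log\frac{200}\varepsilon\right\rceil .$$
Since $200/\varepsilon\le(9/\varepsilon)^3$, either hypothesis on $s$ implies $s\ge k\geq 2$. By Theorem 2, Algorithm 1 fails with probability at most $0.3+o(1)$. This is at most $1/3$ once $n\ge n_0$, for a constant $n_0=n_0(\phi,\varepsilon)$. For $n<n_0$, find an exact center by trying all of the constantly many rankings. ◀

▶ **Remark 7.** For fixed $\phi,\varepsilon\in(0,1)$ and $n\ge n_0$, the algorithm stores only the first $k=O(1)$ rankings. It therefore runs on a stream in $O(n^2)$ time and $O(n)$ words of space. Alternatively, one can take $k=s$ in Theorem 2, and then Algorithm 1 needs to know neither $\phi$ nor $\varepsilon$.

## 6 Conclusion

For fixed $\phi,\varepsilon\in(0,1)$ and large $n$, Copeland's rule gives a $(1+\varepsilon)$-approximate center of Mallows samples with probability at least $2/3$, once there are at least $8(1-\phi)^{-2}\log(200/\varepsilon)$ of them. Alvin and Chakraborty asked whether their sample bound is tight. Theorem 1 shows that its terms $\log\frac1\phi$ and $\log\frac1{1-\phi}$ can be dropped. We do not know whether the remaining bound is necessary, and our argument says nothing about beating the factor 2 on worst-case inputs.
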